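# Hook Lengths in Universal Coding and Isotone Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a finite co-tree, the supremum of the risk of isotone regression over i.i.d. noise of mean zero and variance one is shown to equal the Shtarkov sum of the antitone model. The infimum equals the Shtarkov sum for the reversed order. A polynomial of hook lengths extends the connection. It bounds the generating function of the Gaussian level probabilities on $[1,\infty)$. For co-trees with at least two nodes, it determines minimax redundancy and minimax regret at every block length, up to universal constant factors.**

***Index Terms*—Universal coding, isotone regression, co-tree, hook length, Shtarkov sum.**

## I. Introduction

Let $\Omega$ be a finite *co-tree* with $k$ nodes: there is a top node, and every other node $a$ has a unique immediate successor $a^+$. Put $a^\downarrow=\{b\mid b\le a\}$ and $a^\uparrow=\{b\mid b\ge a\}$. The *hook length* of $a$ is $N(a)=|a^\downarrow|$, and its *depth* is $d(a)=|a^\uparrow|$.

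Ryabko [2] found the universal code for the antitone distributions on a linear order, and Petersen and Topsøe [3] treated co-trees. Topsøe [1] then showed that this code is the normalized isotone regression of one particular valuation. He regarded the link as an isolated one.

We ask whether the *cost* of universal coding says anything about the regression of other data. It does. Put

$$H=\sum_{a\in\Omega}\frac1{N(a)},\qquad h(s)=\prod_{a\in\Omega}\Big(1+\frac{s}{N(a)}\Big).$$

Then $\ln H$ is the minimax regret for one letter, and it is within one nat of the minimax redundancy. Theorem 4.1 shows that $H$ is exactly the worst-case risk of isotone regression for standardized i.i.d. noise, and it identifies the best case too.

The number $H$ equals $h'(0)$, and the whole polynomial has a meaning on both sides. For regression it bounds the generating function of the number of components under Gaussian noise (Theorem 5.1). For coding it gives the order of the cost of a block of any length (Theorem 6.1).

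The closest earlier results concern linear orders. For these, Soloff, Guntuboyina and Pitman [4] proved that the risk is the harmonic number, whatever the noise distribution. The Gaussian level probabilities of a linear order are classical [5]. Block coding of monotone sources was studied by Shamir [6] and by Acharya et al. [7], with logarithmic gaps for large alphabets. Drmota, Shamir and Szpankowski [8] gave precise asymptotics for long blocks. We know of no published block result which is uniform over co-trees.

Hook lengths count the linear extensions of a co-tree [9], and Pak, Petrov and Sokolov [10] compare hook lengths with depths. Mourtada [11] relates Gaussian universal coding to intrinsic volumes, a relation close to the one used in Section V.

Sections II and III collect the tools, and the three theorems follow in Sections IV–VI. Logarithms are natural.

## II. Basics of regression and random permutations

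A *valuation* is a real function $x$ on $\Omega$, and $x(B)$ is its sum over $B$. To match the coding model, we let $x^*$ denote the *antitone* valuation closest to $x$ in the unweighted Euclidean norm. A change of sign gives the isotone case. The *components* of $x^*$ are its maximal connected sets of constancy.

By the identification theorem [1, Theorem 2.1], $x(L)\le x^*(L)$ for every lower set $L$, and $x(A)=x^*(A)$ for every component $A$. We need two consequences. First,

$$\sum_a\big(x^*(a)-u\big)_+=\max_L\sum_{a\in L}\big(x(a)-u\big),\tag{1}$$

where $L$ runs over the lower sets, including $\emptyset$. Secondly,

$$\langle x,\theta\rangle\le\langle x^*,\theta\rangle\quad\text{for antitone }\theta,\tag{2}$$

with equality if $\theta$ is constant on the components.

We also use three classical facts about a uniform random permutation $\pi$ of $\{1,\dots,j\}$.

*The Bohnenblust–Spitzer theorem* [12], [13]. Fix reals $x_1,\dots,x_j$ and regress $(x_{\pi(1)},\dots,x_{\pi(j)})$ on the linear order. The resulting multiset of $j$ values is distributed as the multiset obtained by replacing each $x_i$ by the average over its cycle of $\pi$. (Ties are covered by continuity.)

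*Kac's formula* [14], [12]. For exchangeable variables with partial sums $S_i$, one has $\mathrm E\max_{0\le i\le j}S_i=\sum_{i=1}^j\mathrm E(S_i/i)_+$. Take differences in $j$ and reverse the order of the variables. This gives

$$\mathrm E\Big(\min_{1\le i\le j}S_i\Big)_+=\mathrm E(S_j/j)_+.\tag{3}$$

*Feller's representation* [15]. Cut $1,\dots,j$ into intervals by starting a new interval at $i$ with probability $1/i$, independently for each $i$. The lengths of the intervals are distributed as the cycle lengths of $\pi$.

## III. Basics of coding letters and blocks

Let $\mathcal P$ be the model of antitone distributions on $\Omega$. It contains $U_a$, the uniform distribution over $a^\downarrow$. For blocks of $n$ independent letters, the *minimax redundancy* and the *Shtarkov sum* are

$$R_n=\min_Q\max_{P\in\mathcal P}\mathrm D(P^n\|Q),\qquad \mathrm{Sh}_n=\sum_{\omega\in\Omega^n}\max_{P\in\mathcal P}P^n(\omega).$$

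The *minimax regret* is $\ln\mathrm{Sh}_n$, and $R_n\le\ln\mathrm{Sh}_n$ [16]. The sequence $R_n$ is non-decreasing and subadditive. It bounds the mutual information between a random $P\in\mathcal P$ and the block. The quantity studied in [1] is $R_1$.

The largest value of $P(a)$ in the model is $1/N(a)$. Hence $\mathrm{Sh}_1=H$. In the same way, the one-letter Shtarkov sum for the reversed order is

$$H^{\rm op}=\sum_a\frac1{d(a)}.$$

*Lemma 3.1:* $e^{R_1}\le H\le e^{1+R_1}$.

*Proof:* Only the second inequality needs proof. We adapt Redheffer's proof of Carleman's inequality [17]. Let $Q$ attain $R_1$, and let $G_a$ be the geometric mean of $Q$ over $a^\downarrow$. Then $-\ln(N(a)G_a)=\mathrm D(U_a\|Q)\le R_1$, so $H\le e^{R_1}\sum_aG_a$.

By the inequality of arithmetic and geometric means,

$$eQ(a)+\sum_{b:\,b^+=a}N(b)G_b\ \ge\ N(a)e^{1/N(a)}G_a\ \ge\ (N(a)+1)G_a .$$

Summing over $a$ and cancelling gives $\sum_aG_a\le e$. ∎

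## IV. Regression risk from universal coding

Call a random valuation *exchangeable* if its law is invariant under all permutations of the nodes. For such an $x$, let $\bar x_j$ be the average over $j$ fixed nodes.

*Theorem 4.1:* [Range of the risk]. Let $x$ be an exchangeable valuation on a finite co-tree. For every convex $\phi\ge0$,

$$\sum_a\mathrm E\,\phi(\bar x_{d(a)})\ \le\ \mathrm E\sum_a\phi\big(x^*(a)\big)\ \le\ \sum_a\mathrm E\,\phi(\bar x_{N(a)}).\tag{4}$$

In particular, if the $x(a)$ are i.i.d. with mean zero and variance one, then

$$H^{\rm op}\le\mathrm E\|x^*\|^2\le H.\tag{5}$$

On every co-tree, the two ends of (5) are the infimum and the supremum over all such noise distributions.

By Lemma 3.1, the worst-case risk therefore lies between $e^{R_1}$ and $e^{1+R_1}$.

*Proof:* Condition on the multiset of values of $x$. Only finitely many arguments of $\phi$ then occur. On these, $\phi$ is an affine function plus a non-negative combination of functions $(\cdot-u)_+$. Affine functions give equality in (4). After a shift, we may therefore take $\phi(v)=v_+$. By (1), the middle term is then $\mathrm E\max_Lx(L)$.

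For the upper bound, let $M_a$ be the maximum of $x(L)$ over the lower sets of $a^\downarrow$. The maximum over the *proper* lower sets of $a^\downarrow$ is $\sum_{b^+=a}M_b$. Taking complements, we find

$$M_a-\sum_{b:\,b^+=a}M_b=\Big(\min_Vx(V)\Big)_+,\tag{6}$$

where $V$ runs over the non-empty upper sets of $a^\downarrow$. List $a^\downarrow$ in a fixed order in which every initial segment is an upper set. Restricting $V$ to these segments can only increase (6). By (3), the expectation of (6) is thus at most $\mathrm E(\bar x_{N(a)})_+$. The left-hand sides of (6) add up to $\max_Lx(L)$, and the upper bound follows.

For the lower bound, put $y=-x$ and use

$$\max_Lx(L)=x(\Omega)+\max_Vy(V),$$

with $V$ running over all upper sets of $\Omega$. Build $\Omega$ one node at a time, in a fixed order which adds each node after its successor.

Let $V_0$ be a maximizing upper set just before $a$ is added. Afterwards, both $V_0$ and $V_0\cup a^\uparrow$ are available. The set $a^\uparrow\setminus V_0$ consists of the lowest $i$ nodes of the chain $a^\uparrow$, for some $i\ge1$. Hence the maximum grows by at least $(\min_{1\le i\le d(a)}S_i)_+$, where $S_i$ is the sum of $y$ over the lowest $i$ nodes.

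By (3), the expected growth is at least $\mathrm E(-\bar x_{d(a)})_+$. Sum over $a$ and add $\mathrm E\,x(\Omega)=\sum_a\mathrm E\,\bar x_{d(a)}$. This proves (4), and $\phi(v)=v^2$ gives (5).

For sharpness, let the $\xi(a)$ be independent Bernoulli variables with mean $p$, and put $x=(\xi-p)/\sqrt{p(1-p)}$. Regression preserves sums and commutes with shifts, so

$$\mathrm E\|x^*\|^2=\frac{\mathrm E\|\xi^*\|^2-kp^2}{p(1-p)}.$$

The regression of the indicator $1_a$ is $U_a$, of squared norm $1/N(a)$. Thus $\mathrm E\|\xi^*\|^2=pH+O(p^2)$, and the risk tends to $H$ as $p\to0$. The regression of $-1_a$ is $-1_{a^\uparrow}/d(a)$. By the same calculation, the risk for $-x$ tends to $H^{\rm op}$. ∎

For a linear order the two ends of (5) coincide, and we recover the identity of [4] for i.i.d. noise.

The upper bound extends to any antitone signal $\theta$ by a standard projection argument, cf. [18]. The error $v=(\theta+x)^*-\theta$ is antitone on each component $A$ of $\theta$. By the projection inequality and (2),

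$$\|v\|^2\le\langle x,v\rangle\le\sum_A\big\langle(x|_A)^*,v|_A\big\rangle .$$

Each $A$ is a co-tree. For noise as in (5), the Cauchy–Schwarz inequality therefore gives $\mathrm E\|v\|^2\le\sum_AH(A)$, with hook lengths computed inside $A$.

## V. Hook inequalities from pooling

Let $h_k(s)=\prod_{i=1}^k(1+s/i)$, the polynomial $h$ of a linear order. Put $\beta_n=n^ne^{-n}/n!$ and $\beta_0=\mathrm{Sh}_0=1$.

*Theorem 5.1:* [Hook inequalities]. Let $\Omega$ be a finite co-tree, let $s>0$ and put $t=1+s$.

- If $x$ is a standard Gaussian valuation and $K$ is the number of components of $x^*$, then
$$\mathrm E\,t^K=\mathrm E\exp\Big(\tfrac12(1-t^{-2})\|x^*\|^2\Big)\le h(s).\tag{7}$$
- With $\rho=s/t$ and $z=\rho e^{1-\rho}$,
$$\sum_{n\ge0}\mathrm{Sh}_n\,\beta_nz^n\le h(2s)\,\frac{h_k(s)}{h_k(2s)}.\tag{8}$$

Both inequalities are equalities for linear orders.

The identity in (7) is the classical fact that, given $K$, the statistic $\|x^*\|^2$ is chi-squared with $K$ degrees of freedom [5]. The two sides of the inequality in (7) have the same leading coefficient on every co-tree, since $\Pr(K=k)=\prod_a1/N(a)$ by the hook formula [9].

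We prove both parts together. Allow positive integer weights $w(a)$ and define

$$F(\Omega)=\int\max_{\theta\text{ antitone}}\ \prod_af_{w(a)}\big(x(a),\theta(a)\big)\,dx .$$

In the *Gaussian case*, $x$ and $\theta$ are real, $\lambda=1/(t^2-1)$, and

$$f_w(x,\theta)=\frac1{\sqrt{2\pi w}}\exp\Big(-\frac{(x-w\theta)^2}{2w}-\frac{\lambda w\theta^2}2\Big).$$

In the *Poisson case*, $x$ is a non-negative integer, the integral is a sum, $\theta\ge0$, and

$$f_w(x,\theta)=z^xe^{-w\theta}(w\theta)^x/x!\,.$$

With unit weights, $F(\Omega)$ is the quantity bounded in (7), respectively (8). In the Gaussian case this follows from (2). In the Poisson case, write $\theta$ as a scalar times a distribution and maximize over the scalar.

A single node has $F=t$, whatever its weight. In the Poisson case this is the tree-function identity $\sum_n\beta_nz^n=1/(1-\rho)$, whose use in coding goes back to [19].

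In both cases we can write

$$f_w(x,\theta)=c_w(x)\exp\big(x\eta(\theta)-w\Lambda(\theta)\big),$$

with $\eta$ increasing and $c_w*c_{w'}=c_{w+w'}$. Consequently, if $\theta$ is required to be constant on a set of nodes, that set may be replaced by one node carrying the total weight.

*Lemma 5.1:* [Replacing a chain]. Suppose that $a^\downarrow$ is linearly ordered and has $p$ nodes, all of weight one. Replace it by minimal nodes attached to $a^+$, whose weights are the cycle lengths of a uniform random permutation of $p$ objects. Then the expected value of $F$ after the replacement is $F(\Omega)$. If $a$ is the top node, the new nodes are left unattached.

*Proof:* The rest of $\Omega$ affects $a^\downarrow$ only through the constraint $\theta\ge u$, where $u=\theta(a^+)$. Put

$$\psi_u(m)=\max_{\theta\ge u}\big(m\eta(\theta)-\Lambda(\theta)\big).$$

The maximizer is a non-decreasing function of $m$. Let $x^*$ be the regression on $a^\downarrow$ alone. By (2), applied to $\eta\circ\theta$, the maximal product over $a^\downarrow$ is

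$$\prod_{b\le a}c_1\big(x(b)\big)\cdot\exp\sum_{b\le a}\psi_u\big(x^*(b)\big).\tag{9}$$

The boundary value $u=0$ in the Poisson case, and the case without constraint, follow by passing to the limit.

As a function of $u$, the second factor of (9) depends only on the multiset of values of $x^*$. The integral defining $F$ is unchanged if we average over the permutations of the data in $a^\downarrow$. By the Bohnenblust–Spitzer theorem, we may then replace the values of $x^*$ by cycle averages.

After this replacement, (9) is the maximal product over all $\theta\ge u$ which are constant on the cycles. Each cycle can now be replaced by a single node. ∎

*Lemma 5.2:* [Pooling two minimal nodes]. Let $\Omega'$ arise from $\Omega$ by pooling two minimal nodes with a common successor and adding their weights. Then $F(\Omega)\le\gamma F(\Omega')$, where $\gamma=t$ in the Gaussian case and $\gamma=2t-1$ in the Poisson case.

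*Proof:* Call the nodes $1$ and $2$, and put $w=w_1+w_2$. In the Gaussian case, let

$$m=\frac{w_1\theta_1+w_2\theta_2}{w},\qquad \delta=\sqrt{\frac{w_1w_2}{w}}\,(\theta_1-\theta_2),$$

$$y=x_1+x_2,\qquad y'=\frac{w_2x_1-w_1x_2}{\sqrt{w_1w_2w}}.$$

Then

$$f_{w_1}(x_1,\theta_1)f_{w_2}(x_2,\theta_2)\,dx_1dx_2=f_w(y,m)f_1(y',\delta)\,dy\,dy'.$$

The constraints $\theta_1,\theta_2\ge u$ imply $m\ge u$. Keep only this last constraint. The maximization over $\delta$ is then free and contributes the factor $t$.

In the Poisson case, let $F_1$ and $F_2$ be the values of $F$ under the extra constraints $\theta_1\ge\theta_2$ and $\theta_2\ge\theta_1$. For fixed data, the larger of these two constrained maxima is the overall maximum. The smaller is at least the maximum under $\theta_1=\theta_2$. Hence

$$F(\Omega)+F(\Omega')\le F_1+F_2 .$$

If $\theta_1=\theta_2+v$ with $v\ge0$, then

$$f_{w_1}(x_1,\theta_1)=\sum_{j\le x_1}f_{w_1}(j,v)f_{w_1}(x_1-j,\theta_2)\le\sum_{j\le x_1}\beta_jz^jf_{w_1}(x_1-j,\theta_2).$$

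Bound the maximum of this sum by the sum of the maxima, and then sum over the data. This gives $F_1\le tF(\Omega')$. The same bound holds for $F_2$. ∎

*Proof of Theorem 5.1:* For a linear order, Lemma 5.1 shows that $F$ is the expectation of $t$ raised to the number of cycles. By Feller's representation, $F=h_k(s)$.

If $\Omega$ is not linear, take a minimal branching node. Two of its immediate predecessors have linearly ordered sets beneath them, of sizes $p$ and $q$, say. Form $\Omega'$ by placing the second of these chains on top of the first. The hook lengths $1,\dots,q$ of the second chain become $p+1,\dots,p+q$, and no other hook length changes.

Apply Lemma 5.1 to the two chains of $\Omega$ and to the long chain of $\Omega'$. By Feller's representation, $F(\Omega)$ and $F(\Omega')$ are expectations of the *same* function of a random cutting of $1,\dots,p+q$ into intervals. The only difference is that an interval starts at $p+j$ with probability $1/j$ for $\Omega$, and with probability $1/(p+j)$ for $\Omega'$.

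Change these $q$ probabilities one at a time. At position $p+j$, let $r$ be the ratio of the conditional expectation with a cut to the conditional expectation without one. Removing a cut pools two minimal nodes, so $r\le\gamma$ by Lemma 5.2. The ratio of the expectations before and after the change is

$$\frac{1+(r-1)/j}{1+(r-1)/(p+j)}\le\frac{1+(\gamma-1)/j}{1+(\gamma-1)/(p+j)},$$

because the left-hand side increases with $r$. Multiplying over $j$, and writing $h_\Omega$ for the polynomial of $\Omega$, we obtain

$$\frac{F(\Omega)}{h_\Omega(\gamma-1)}\le\frac{F(\Omega')}{h_{\Omega'}(\gamma-1)}.$$

Each such step removes one minimal node, so we eventually reach a linear order. Therefore

$$F(\Omega)\le h(\gamma-1)\,\frac{h_k(s)}{h_k(\gamma-1)}.$$

The two values $\gamma-1=s$ and $\gamma-1=2s$ give (7) and (8). ∎

## VI. Block coding from hook lengths

Define

$$\Psi_n=\min_{s>0}\Big\{\sum_{a\in\Omega}\ln\Big(1+\frac s{N(a)}\Big)+n\ln\Big(1+\frac2{s^2}\Big)\Big\}.$$

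*Theorem 6.1:* [Cost of a block]. There is a universal constant $c>0$ such that, for every co-tree with at least two nodes and every $n\ge1$,

$$c\,\Psi_n\le R_n\le\ln\mathrm{Sh}_n\le\Psi_n+1+\tfrac12\ln n.\tag{10}$$

Moreover, $\Psi_n\ge\frac14\ln(1+n)$. Thus both minimax redundancy and minimax regret are of order $\Psi_n$.

The lower bound rests on two lemmas.

*Lemma 6.1:* Let $k\ge2$. Let $\mu\ge0$ be a random antitone valuation with $\mathrm E\,\mu(\Omega)\le c_1n$. Given $\mu$, let the $X(a)$ be independent Poisson variables with means $\mu(a)$. Then $\mathrm I(\mu;X)\le c_2R_n$, where $c_2$ depends only on $c_1$.

*Proof:* The total $T=X(\Omega)$ has entropy at most $1+\ln(1+c_1n)$. Given $T$, the valuation $X$ holds the counts of $T$ independent letters from $\mu/\mu(\Omega)$. Since $R_T\le(1+T/n)R_n$,

$$\mathrm I(\mu;X)\le1+\ln(1+c_1n)+(1+c_1)R_n .$$

The probability of a given minimal node takes every value in $[\frac12,1]$ as $P$ ranges over $\mathcal P$. So $R_n$ is at least the minimax redundancy of this Bernoulli model, which is positive and asymptotic to $\frac12\ln n$. Hence $R_n$ exceeds a universal multiple of $\ln(1+n)$, and the lemma follows. ∎

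Next, delete all edges from branching nodes to their immediate predecessors. This cuts $\Omega$ into chains, along which $N$ increases in steps of one.

Given $s\ge1$, divide each chain into *cells*, starting from the bottom. A cell whose lowest node has hook length $N$ takes $\lceil N/s\rceil$ nodes and is then called *full*. If fewer nodes remain in the chain, it takes these and is not full. Write $N_C$ for the hook length of the lowest node of a cell $C$, and put

$$W=\sum_{C\text{ full}}\ln(2+s/N_C).$$

*Lemma 6.2:* $\ln h(s)\le5W$.

*Proof:* If $N_C\le s$, the cell is a full singleton and contributes $\ln(1+s/N_C)$ to $\ln h(s)$. Any other full cell contributes at most $\lceil N_C/s\rceil s/N_C\le2$. As $2<3\ln2$, the full cells together contribute at most $3W$.

A cell which is not full has fewer than $N_C/s$ nodes, so it contributes at most $1$. Each chain has at most one such cell. If there are $\ell$ minimal nodes, there are fewer than $2\ell$ chains. Finally $W\ge\ell$, since every minimal node is a full cell with $N_C=1$. ∎

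*Proof of Theorem 6.1:* Apply (8) with $s/2$ in place of $s$. The right-hand side is then at most $h(s)$. With $v=2/s$,

$$\ln\frac1z=\ln(1+v)-\frac v{1+v}\le\ln\Big(1+\frac{v^2}2\Big),$$

as one sees by comparing derivatives. Keep only the $n$th term of the series and use $1/\beta_n\le e\sqrt n$. This gives the upper bound in (10).

If $s\ge n^{1/4}$, the first term in the definition of $\Psi_n$ is at least $\frac14\ln(1+n)$. Otherwise the second term is at least $\ln(1+2\sqrt n)$. This proves the last assertion.

For the lower bound in (10), we construct a $\mu$ as in Lemma 6.1 for which $\mathrm I(\mu;X)$ is at least a universal multiple of $\Psi_n$.

*Case 1: $n\ge\ln h(1)$.* Choose $s\ge1$ with $s^2\ln h(s)=n$. Then $\Psi_n\le3\ln h(s)\le15W$. Put $c_0=1280^2$ and

$$g(N)=c_0s^2\ln(1+s/N).$$

On cells which are not full, let $\mu(a)=g(N(a))$. On a full cell with $m$ nodes and $N_C=N$, let $\mu$ be a constant in $[g(N+m),g(N)]$, chosen independently for each cell.

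Every such $\mu$ is antitone. Indeed, if $a$ and $a^+$ do not lie in one full cell, then

$$\mu(a)\ge g(N(a)+1)\ge g(N(a^+))\ge\mu(a^+).$$

Also $m\le N$ and $g(N)\le2g(2N)$. Hence $\mu(a)\le2g(N(a))$ for all $a$, and $\mu(\Omega)\le2c_0n$.

Fix a full cell $C$ and put $y=s/N$. On $[N,2N]$ we have $|g'|\ge c_0s^3/(4N(N+s))$, and $g(N)\le c_0s^2y$. The admissible values of $\sqrt{\mu(C)}$ therefore fill an interval of length at least

$$\sqrt m\ \frac{g(N)-g(N+m)}{2\sqrt{g(N)}}\ \ge\ \frac{\sqrt{c_0}}8\,\frac{(my)^{3/2}}{1+y}\ \ge\ 80\sqrt{\max(1,y)} .$$

The last step uses $my\ge\max(1,y)$.

Let $\sqrt{\mu(C)}$ be uniform on a grid of spacing $10$ in this interval, with $J\ge8\sqrt{\max(1,y)}$ points. A Poisson variable $Y$ with mean $\nu$ satisfies

$$\mathrm E(\sqrt Y-\sqrt\nu)^2\le\mathrm E(Y-\nu)^2/\nu=1.$$

Rounding $\sqrt{X(C)}$ to the grid thus fails with probability at most $1/25$. By Fano's inequality,

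$$\mathrm I\big(\mu(C);X(C)\big)\ge\tfrac{24}{25}\ln J-\ln2\ge\tfrac25\ln(2+y).$$

The cells are independent, so $\mathrm I(\mu;X)\ge\frac25W\ge\frac2{75}\Psi_n$.

*Case 2: $n<\ln h(1)$.* Then $n<H$. Since $\ln h(s)\le sH$, the choice $s=n/H$ gives

$$\Psi_n\le n+n\ln(1+2H^2/n^2)\le4n\ln(2H/n).$$

Use the cells for $s=1$. A full cell $C$ has hook lengths $N_C,\dots,2N_C-1$, and it contributes more than $\frac12$ to $H$. Let $q$ be the number of full cells. Then $q\le2H$. Lemma 6.2 gives $H\ln2\le\ln h(1)\le5q\ln3$, so $q\ge H/8$.

Let $a_C$ be the top node of $C$ and put

$$\mu=\sum_{C\text{ full}}\xi_C\,U_{a_C},$$

where the $\xi_C$ are independent Bernoulli variables with mean $p=n/(256H)$. This $\mu$ is antitone, and $\mathrm E\,\mu(\Omega)\le n$.

A full cell $C$ receives mass only from its own term and from the full cells above it. The hook lengths of the lowest nodes of these cells at least double at each step. Hence $\mathrm E\,\mu(C)\le2p$.

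Let $Z_C$ indicate the event $X(C)>0$. Then $\Pr(Z_C=1)\le2p$. Since $U_{a_C}(C)>\frac12$, we also have $\Pr(Z_C=1\mid\xi_C=1)>\frac13$. Keeping only the term $\xi_C=1$ of the mutual information, we get

$$\mathrm I(\xi_C;Z_C)\ge p\Big(\frac13\ln\frac1{2p}-\ln2\Big)=\frac p3\ln\frac{16H}n .$$

As the $\xi_C$ are independent,

$$\mathrm I(\mu;X)\ge\sum_{C\text{ full}}\mathrm I(\xi_C;Z_C)\ge\frac n{6144}\ln\frac{16H}n .$$

In both cases Lemma 6.1 completes the proof. ∎

The one-letter redundancy now tells us how long a block must be for universal coding to succeed.

*Corollary 6.1:* For any sequence of finite co-trees $\Omega_n$, the following are equivalent:

- $R_n(\Omega_n)=o(n)$;
- $\ln\mathrm{Sh}_n(\Omega_n)=o(n)$;
- $\exp R_1(\Omega_n)=o(n)$.

*Proof:* Single nodes are trivial. Otherwise, considering $s\ge1$ and $s\le1$ separately gives $\Psi_n\ge\min(H\ln2,\,n\ln3)$. The choice $s=(n/H)^{1/3}$ gives $\Psi_n\le3(nH^2)^{1/3}$. So $\Psi_n=o(n)$ exactly when $H=o(n)$. Apply Theorem 6.1 and Lemma 3.1. ∎

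## VII. Conclusions

On a co-tree, the cost of coding one letter measures how much noise isotone regression can fit. With regret as the cost, the correspondence is exact, and reversing the order turns the worst case into the best. The same number sets the block length at which redundancy per letter begins to vanish.

The restriction to co-trees matters. For the three-node tree with one least and two maximal nodes, the Shtarkov sum is $2$. Its worst-case risk is $7/3$, by Theorem 4.1 and a change of sign.

The constant in (10) has not been optimized. We have not decided whether the right-hand side of (8) can be replaced by $h(s)$, as in the Gaussian case. Lemma 5.2 with $\gamma=t$ for Poisson data would suffice.
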